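# Speed limits for re-training in strategic classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Institutions that classify strategic users must decide how quickly to re-train. Couto, Barsotti and Santos modelled this feedback with replicator dynamics and observed numerically that faster re-training enlarges the basin of an equilibrium in which users game the classifier. We determine limits on this effect. Let $V(r)$ be the volume of that basin at re-training rate $r$, assume that the equilibrium is stable, and let $k>1$.

In their baseline scenario $V$ need not increase, even at payoffs they use. Nevertheless, a $k$-fold speed-up divides the odds $V/(1-V)$ by at most $k$, and divides $1-V$ by at most $k^2$. Both factors are optimal. When users form finitely many groups with different costs and benefits, the optimal lower bound in the baseline scenario becomes $V(kr)\ge V(r)^k$.

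Under algorithmic recourse no such bound survives the introduction of groups. Every continuous function from a compact interval of positive rates to $[0,1]$ is uniformly approximated by $V$ for some population. Our method also gives the sharp bound on the Red King effect for two-population replicator dynamics in $2\times2$ games with two strict equilibria.

## Significance Statement

A lender has direct control over how quickly it updates its decision rule. In an evolutionary model of lending, we prove limits on what this choice can achieve when institutions offer no recourse. The limits require gaming to be a stable outcome, but no other knowledge of costs or benefits. When institutions offer recourse and users are sufficiently diverse, the effect of speed can take essentially any shape. Advice about speed must then rest on information about the users.

## 1 Introduction

Automated decisions about credit, hiring and admissions give people a reason to change what they report [2]. Institutions respond with stricter rules, which burden qualified applicants [3]. The outcome depends on which side adapts faster. Zrnic et al. [4], for example, show that update frequencies can determine who leads in the resulting Stackelberg game.

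Couto, Barsotti and Santos [1] study this feedback between populations of institutions and users. When qualified users are common enough, their model has a stable *gaming equilibrium*, in which institutions are moderate and all unqualified users fake their features. In one of their computations, a five-fold increase in the re-training rate enlarges the basin of this equilibrium from 30% to 52%. They report a similar trend when institutions provide recourse. Does this trend hold in general? If it does not, what can be said about speed without knowing the payoffs?

These questions have a counterpart in biology. Bergstrom and Lachmann [5] found that the more slowly evolving partner in a mutualism can obtain the larger basin, which they called the Red King effect. Gokhale and Traulsen [6] showed that the effect can reverse, and Veller et al. [7] studied it in finite populations. For a given $2\times2$ coordination game, a conserved quantity describes the basins exactly [8, 9]. Hirota has recently given inner approximations for larger games [10], and shown that basin volumes can be computed when one of two players has two strategies but can be noncomputable otherwise [11]. We know of no earlier payoff-independent inequality between basin volumes at two different rates, even for $2\times2$ games.

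Here we prove such inequalities and construct examples showing that they are optimal. The main idea is to measure time by the accumulated use of a strategy. Two such clocks give two maps from the basin at one rate into the basin at a higher rate, and a combination of these maps gives the sharp bound on the odds. For recourse, we construct populations of users that approximately realise a prescribed dependence on the rate. One step of that construction adapts Cybenko's duality argument for sigmoidal approximation [12].

Section 2 describes the model, Section 3 presents the results, and Section 4 discusses their limitations. The appendices contain the proofs.

## 2 Model

### 2.1 The game

We recall the game of [1], allowing several groups of users. An institution sets a **Medium** or a **High** threshold. It gains $\rho>0$ from a true positive and loses $\lambda>0$ from a false positive.

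- There are $n\ge1$ groups of Good users, who choose **Not adapt** or **Adapt**. Group $i$ has population share $p_i$, benefit $b_i$ from acceptance, and adaptation cost $c_i\in(0,b_i)$. Put $\theta_i=1-c_i/b_i$.
- There are $m\ge1$ groups of Bad users, who choose **Fake** or **Improve**. Group $j$ has share $q_j$, benefit $b_j'$, and respective costs $0<c_{F,j}<c_{I,j}<b'_j$. Put $\kappa_j=c_{I,j}-c_{F,j}$.

The shares are positive and sum to one. The *original model* of [1] has $n=m=1$, $b_1=b_1'=b$ and $c_1=c_{I,1}=c_I$. We omit an index when it takes only one value.

In the *baseline* scenario, Medium accepts everyone and High accepts only Good users who adapt. The *manipulation-proof* scenario differs in that Medium rejects fakers. The *recourse* scenario differs from the baseline in that High also accepts Bad users who improve. Accepted fakers are the only false positives.

### 2.2 Evolutionary dynamics

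Let $x,y_i,z_j\in(0,1)$ be the frequencies of Medium, Not adapt and Fake. Write them as $\sigma(u),\sigma(v_i),\sigma(w_j)$, where $\sigma(u)=1/(1+e^{-u})$. Each population follows the replicator dynamics, with institutions adapting at relative rate $r>0$. In every scenario,
$$\dot v_i=b_i(x-\theta_i).\tag{1}$$
In the baseline scenario,
$$\dot u=rF,\qquad F=\sum_iA_iy_i-B+\sum_jC_j(1-z_j),\qquad \dot w_j=\kappa_j,\tag{2}$$
where $A_i=\rho p_i$, $B=\lambda\sum_jq_j$ and $C_j=(\lambda+\rho)q_j$. We consider the manipulation-proof scenario only in the original model:
$$\dot u=r\rho\big(py+q(1-z)\big),\qquad \dot w=\kappa-bx.\tag{3}$$
In the recourse scenario,
$$\dot u=r\Big(\rho\sum_ip_iy_i-\lambda\sum_jq_jz_j\Big),\qquad \dot w_j=\kappa_j-b_j'(1-x).\tag{4}$$

The gaming equilibrium is the state $x=y_i=z_j=1$, denoted $(\mathbf M,\mathbf{NA},\mathbf F)$ in [1]. It is linearly stable for (2) and (4) exactly when
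$$p_G:=\sum_ip_i>\frac{\lambda}{\lambda+\rho},\qquad\text{equivalently}\qquad A:=\sum_iA_i>B.\tag{5}$$
In these two scenarios, a trajectory converges to it if and only if $x(t)\to1$. Let $G_r\subset(0,1)^{1+n+m}$ be its basin and $V(r)$ the Lebesgue measure of $G_r$. Thus $V(r)$ is the probability that gaming prevails from a uniformly random initial state. We write $O(r)=V(r)/(1-V(r))$ for the odds.

## 3 Results and discussion

### 3.1 Baseline: Imperfect classifier

We begin by showing that the trend observed in [1] does not extend to all rates.

**Proposition 1.** *In the original baseline model, take $\lambda=b=50$, $\rho=10$, $c_F=1$, $c_I=5$ and $p_G=0.85$. There is a constant $c>0$ such that*
$$V(r)=\tfrac1{10}-c\sqrt r+o(\sqrt r)\qquad(r\to0).$$

These are the payoffs of Figure 2C in [1]. The proposition concerns slow re-training and does not contradict the values computed there. It shows that speed can act in either direction. Our first theorem bounds both.

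**Theorem 1.** *Consider the baseline scenario under (5), with $r>0$ and $k>1$.*

*(i) With one Good group and any number of Bad groups,*
$$O(kr)\ge \frac{O(r)}{k}.$$

*(ii) With one Good group and one Bad group,*
$$1-V(kr)\ge\frac{1-V(r)}{k^2}.$$

*For each $k$, neither $1/k$ nor $1/k^2$ can be increased, even within the original model. If the Bad group may have its own costs and benefit, equality in (i) is approached at every value of $V(r)\in(0,1)$.*

With more Good groups, speed can reduce gaming further, up to the following limit.

**Theorem 2.** *In the baseline scenario under (5), with any finite numbers of groups,*
$$V(kr)\ge V(r)^k\qquad(r>0,\ k>1).$$
*For every $r>0$, $k>1$ and $v\in(0,1)$, there are such models with $(V(r),V(kr))$ arbitrarily close to $(v,v^k)$.*

So although $V(r)$ need not increase, $V(r)^{1/r}$ never decreases. Suppose that gaming prevails from half of the initial states and institutions become five times faster. With one Good group, gaming still prevails from at least $1/6$ of the initial states. With arbitrarily many groups, the best possible guarantee is $1/32$.

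The proof of Theorem 1 also applies outside strategic classification.

**Corollary 1.** *Consider two-population replicator dynamics in a $2\times2$ game with two strict Nash equilibria. Multiplying one population's rate by $k>1$ multiplies the odds of reaching either equilibrium, from a uniform initial state, by a factor in $[1/k,k]$. Both endpoints are approached at every value of the initial odds.*

### 3.2 Manipulation-proof classifier

With perfect detection of faking, [1] reports that 96% of initial states reach the desirable equilibrium $(x,y,z)=(1,1,0)$. The next result shows how far speed can improve this figure.

**Proposition 2.** *In the original manipulation-proof model, let $U(r)$ be the volume of initial states that do not converge to $(1,1,0)$. Then $r^2U(r)$ is positive, nondecreasing and bounded.*

Hence $U(r)\sim c/r^2$ as $r\to\infty$, for some $c>0$. Doubling the rate removes at most three quarters of the volume of failures, and no finite rate removes all of it.

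### 3.3 Algorithmic recourse

The computations in [1] suggest that speed has similar effects with and without recourse. For diverse populations, the two scenarios differ sharply.

**Theorem 3.** *Fix $\rho,\lambda,\varepsilon>0$, rates $0<r_1<r_2$, and a continuous function $\varphi:[r_1,r_2]\to[0,1]$. There is a recourse model with finitely many groups, satisfying (5) and the cost assumptions of Section 2.1, such that*
$$|V(r)-\varphi(r)|\le\varepsilon\qquad\text{for all }r\in[r_1,r_2].$$

For example, in a single population the probability of gaming can exceed 99% at rate $1$, fall below 1% at rate $1.01$, and exceed 99% again at rate $1.02$. In the baseline scenario, Theorem 2 would keep it above 98.9% at both of the higher rates.

The difference comes from the Bad users. In the baseline scenario, additional time spent at the High threshold can only make High more attractive. Under recourse it also induces Bad users to improve, which makes Medium more attractive. Opposing responses from different groups can then be combined into an almost arbitrary signal to the institutions.

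## 4 Conclusion

The effect of re-training speed found in [1] can reverse, but in the baseline scenario it obeys sharp inequalities that do not involve the payoffs. With recourse and arbitrarily many groups, any continuous dependence on a compact range of rates can be approximated.

These results concern continuous-time dynamics, constant rates and uniformly distributed initial states. Within the original model, our examples of sharpness have $V$ close to one. Theorem 3 uses many groups with widely differing benefits and costs, and we give no bound on their number.

One question left open is whether Theorems 1(i) and 2 are the endpoints of a single statement, namely that $(V(r)^{-1/n}-1)/r$ is nonincreasing when there are $n$ Good groups. The examples in Appendix C.1 show that this would be optimal.

## Appendix A. Lower bounds on the gaming basin

We repeatedly use Kamke's comparison principle [13]. Let $f(t,\xi)$ be continuous and locally Lipschitz in $\xi$ on a product of intervals. Suppose it is *cooperative*, meaning that $f_i$ is nondecreasing in $\xi_j$ for $j\ne i$. If $\dot\alpha\le f(t,\alpha)$, $\dot\beta\ge f(t,\beta)$ and $\alpha(0)\le\beta(0)$, then $\alpha\le\beta$ on their common forward interval of existence. We call $\alpha$ a subsolution and $\beta$ a supersolution.

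Throughout this appendix we consider (1)–(2) under (5).

### A.1 Basic properties

Let $G_r^\circ$ be the gaming basin on the face where all $z_j=1$, and define
$$\mathcal P=\Big\{x>\max_i\theta_i,\ \sum_iA_iy_i>B\Big\},\qquad \mathcal N=\{x<\min_i\theta_i,\ F<0\}.$$

**Lemma 1.**

*(a) A trajectory starts in $G_r$ if and only if it enters $\mathcal P$. No such trajectory enters $\mathcal N$. In particular, $G_r$ is open and $0<V(r)<1$.*

*(b) Increasing $x$ or any $y_i$ preserves membership in $G_r$. For each state of the users, the section of $G_r$ is an interval $x\in(x_c,1)$ with $x_c<1$.*

*(c) With $D=\sum_jC_j(-\log z_j)/\kappa_j$,*
$$(x,y)\in G_r^\circ\ \Longrightarrow\ (x,y,z)\in G_r\ \Longrightarrow\ (\sigma(u+rD),y)\in G_r^\circ.$$

*Proof.* (a) In $\mathcal P$ all $y_i$ increase, so $\dot u$ stays above a positive constant. In $\mathcal N$ both $F$ and $x$ decrease. If $x\to1$ then all $y_i\to1$, and the trajectory enters $\mathcal P$ because $A>B$. Both sets are open and nonempty.

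(b) The system is cooperative in $(u,v_i,-w_j)$. Since $\dot u\ge-rB$, a sufficiently large $u(0)$ keeps $x$ above $(1+\max_i\theta_i)/2$ until the trajectory enters $\mathcal P$.

(c) The pair $(u,v)$ is a supersolution of the system on the face. Replacing $u(t)$ by $u(t)+r\sum_jC_j\int_t^\infty(1-z_j)$ gives a subsolution. Finally, $\int_0^\infty(1-z_j)=-\log z_j(0)/\kappa_j$. ∎

From now on we use the coordinates
$$X=-\log(1-x),\qquad E_i=-\log y_i.$$
At a uniform initial state, these are independent exponential variables of mean one.

### A.2 The first clock

**Lemma 2.** *For $k\ge1$, multiplying $X$ by $k$ maps $G_r$ into $G_{kr}$.*

*Proof.* Put $s(t)=\int_0^tx$. Integrating the users' equations, a standard reduction also used in [11], gives
$$F=F(s,t)=\sum_iA_i\sigma\big(v_i(0)+b_i(s-\theta_it)\big)-B+\sum_jC_j\sigma\big(-w_j(0)-\kappa_jt\big).$$
This function is decreasing in $t$. We have $\dot X=x\dot u=rxF$. With $s$ as the independent variable and $\xi=X/r$, the system becomes
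$$\frac{d\xi}{ds}=F(s,t),\qquad \frac{d(-t)}{ds}=-\frac1{1-e^{-r\xi}}.$$
It is cooperative in $(\xi,-t)$, and its right side is nondecreasing in $r$.

Take a trajectory starting in $G_r$. It is defined for all $s\ge0$, and $\xi(s)\to\infty$. Mark with tildes the rate-$kr$ trajectory with initial value $kX(0)$ and the same initial users. The two have equal initial values of $(\xi,t)$, so comparison gives $\tilde\xi(s)\ge\xi(s)$ and $\tilde t(s)\le t(s)$. The second inequality shows that $\tilde t$ cannot tend to infinity at a finite $s$, so the new trajectory also reaches every $s$. The first then gives $\tilde x\to1$. ∎

*Proof of the inequality in Theorem 2.* Condition on the initial users. The section of $G_r$ is $\{X>X_c\}$ and has probability $\omega=e^{-X_c}$. By Lemma 2, the section of $G_{kr}$ has probability at least $\omega^k$. Jensen's inequality gives $V(kr)\ge\mathbb E\,\omega^k\ge V(r)^k$. ∎

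### A.3 The second clock

**Lemma 3.** *If $n=1$ and $k\ge1$, dividing $E$ by $k$ maps $G_r$ into $G_{kr}$.*

*Proof.* Write $F=f(t)-A(1-y)$, where $f(t)=A-B+\sum_jC_j(1-z_j(t))$. This function is nonincreasing, is at least $A-B>0$, and does not depend on $r$. Put
$$\Phi(t)=\int_0^tf,\qquad \tau=r\int_0^t(1-y),\qquad P=r\Phi(t),\qquad \ell=rE.$$
Then $u=u(0)-A\tau+P$. With $\tau$ as the independent variable,
$$\frac{dP}{d\tau}=\frac{f(\Phi^{-1}(P/r))}{1-e^{-\ell/r}},\qquad \frac{d(-\ell)}{d\tau}=b\big(\sigma(u(0)-A\tau+P)-\theta\big).$$
This system is cooperative in $(P,-\ell)$. For $P\ge0$, its right side is nondecreasing in $r$.

On a trajectory starting in $G_r$, the quantity $1-y$ decays exponentially. Hence $\tau$ has a finite limit $\tau_*$, and $P\to\infty$ as $\tau\uparrow\tau_*$. The rate-$kr$ trajectory with initial value $E(0)/k$ has the same initial $(P,\ell)$, so $\tilde P(\tau)\ge P(\tau)$ wherever both are defined. As $\tilde P$ is finite at every finite time, the clock of the new trajectory never reaches $\tau_*$. Therefore
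$$\tilde u(t)\ge u(0)-A\tau_*+kr\Phi(t)\to\infty.\qquad∎$$

### A.4 Combining the clocks

*Proof of Theorem 1(i).* Put $R=X+E$ and $W=E/R$. At a uniform initial state, $W$ is uniform on $(0,1)$ and independent of $(R,z)$.

For a point of $G_r$, set $k_2=(kX+E)/R$ and $k_1=k/k_2$. Both lie in $[1,k]$. Lemmas 2 and 3 show that $(k_1X,E/k_2,z)$ belongs to $G_{kr}$. This map preserves $R$ and sends $W$ to
$$\psi(W)=\frac{W}{k-(k-1)W},$$
an increasing convex bijection of $[0,1]$.

By Lemma 1, the section of $G_r$ at fixed $(R,z)$ is an interval $\{W<\omega\}$. The corresponding section of $G_{kr}$ therefore contains $\{W<\psi(\omega)\}$. Thus
$$V(kr)\ge\mathbb E\,\psi(\omega)\ge\psi(V(r)).$$
Since $\psi$ divides odds by $k$, the claim follows. ∎

All arguments in this appendix remain valid when the $C_j$ vanish, that is, on the face $z=1$.

## Appendix B. The inverse-square bounds

Let $n=m=1$ and $g=1-z$. Both (2) and (3) take the form
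$$\dot u=r(Ay+Cg-B),\qquad \dot y=y(1-y)b(x-\theta),\qquad \dot g=g(1-g)\gamma(x).\tag{6}$$
For (2), $\gamma(x)=-\kappa$, and we put $\hat x=\theta$. For (3), $B=0$, $C=\rho q$ and $\gamma(x)=bx-\kappa$, and we put $\hat x=\min(\theta,\kappa/b)$.

**Lemma 4.** *Suppose a rate-$r$ trajectory has $x\le\hat x$ on $[0,t_1]$. If a rate-$kr$ trajectory, with $k\ge1$, initially satisfies*
$$\tilde x\le x,\qquad \tilde y\le y/k,\qquad \tilde g\le g/k,\tag{7}$$
*then (7) holds throughout $[0,t_1]$.*

*Proof.* In the variables $Y=ry$ and $Z=rg$,
$$\dot u=AY+CZ-rB,\qquad \dot Y=Y(1-Y/r)b(x-\theta),\qquad \dot Z=Z(1-Z/r)\gamma(x).$$
This system is cooperative on $\mathbb R\times(0,r)^2$. Where $x\le\hat x$, its right side is nonincreasing in $r$. The first trajectory is therefore a supersolution of the rate-$kr$ system. ∎

*Proof of Theorem 1(ii).* We show that $(x,y,g)\mapsto(x,y/k,g/k)$ sends the complement of $G_r$ into the complement of $G_{kr}$. This suffices, since the map has Jacobian $k^{-2}$.

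By Lemma 1(b), we may raise $x(0)$ to $x_c$. The trajectory then starts on the boundary of $G_r$. It never enters the open set $\mathcal N$, since nearby trajectories from $G_r$ would enter it too.

If $x<\theta$ forever, Lemma 4 gives $\tilde x<\theta$ forever and we are done. Otherwise, restart time at the first moment when $x\ge\theta$. At that moment (7) holds. Afterwards $x\ge\theta$ forever, since a descent below $\theta$ would enter $\mathcal N$.

The formula $g(t)=g(0)/\big(g(0)+(1-g(0))e^{\kappa t}\big)$ shows that $\tilde g\le g/k$ at all later times. Consequently,
$$\bar Q(t):=krC\int_0^{t/k}\tilde g\ \le\ Q(t):=rC\int_0^tg.$$
The pair $\big(\tilde u(t/k)-\bar Q(t),\ \tilde v(t/k)\big)$ solves the cooperative system
$$\dot\alpha=r(A\sigma(\beta)-B),\qquad \dot\beta=\frac bk\big(\sigma(\alpha+\bar Q)-\theta\big).$$
Because $x\ge\theta$ and $Q\ge\bar Q$, the pair $(u-Q,v)$ is a supersolution. Thus $\tilde u(t/k)\le u(t)$. Since $x\not\to1$, also $\tilde x\not\to1$. ∎

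**Lemma 5.** *In (6), suppose $B=0$ and $\kappa<b$. Let $U(r)$ be the volume of initial states with $x\not\to1$. Then $r^2U(r)$ is positive, nondecreasing and bounded.*

*Proof.* Here $x$ increases. Once it exceeds $\hat x$, at least one of $y,g$ increases forever, and $u\to\infty$. The states counted by $U$ are therefore exactly those with $x\le\hat x$ forever. Lemma 4 gives $U(kr)\ge U(r)/k^2$.

Since $\dot y\ge-by$ and $\dot g\ge-bg$, every such state satisfies
$$\frac rb\big(Ay(0)+Cg(0)\big)\le\sigma^{-1}(\hat x)-u(0).$$
Integrating the area of this triangle over $x(0)$ yields
$$U(r)\le\frac{b^2}{2ACr^2}\,\mathbb E\big(\sigma^{-1}(\hat x)-u(0)\big)_+^2,$$
and the expectation is finite.

For positivity, take $x(0)<\hat x/4$. While $x\le\hat x/2$, the odds of $y$ and $g$ decay at least at a fixed exponential rate. If $y(0)$ and $g(0)$ are small enough, the total increase of $u$ is too small for $x$ to reach $\hat x/2$. ∎

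Proposition 2 follows, because in (3) the limit $x\to1$ implies $y\to1$ and $z\to0$.

## Appendix C. Examples and sharpness

Write
$$K_\theta(x)=\theta\log\frac\theta x+(1-\theta)\log\frac{1-\theta}{1-x}.$$
Along any trajectory, $\frac d{dt}K_\theta(x)=(x-\theta)\dot u$.

### C.1 Sharpness of Theorems 1(i) and 2

Fix $a,\kappa>0$. Take $n$ Good groups, each with share $1/(2n)$, benefit $1$ and cost $1-\theta$. Take one Bad group with share $1/2$ and cost difference $\kappa$. Let $\lambda=2a$ and $\rho=2a+2\delta$, where $\delta>0$. Then $A=a+\delta$, $B=a$ and $C=2a+\delta$, so (5) holds.

Put $\bar E=n^{-1}\sum_iE_i$. On the face $z=1$, the quantity $J=K_\theta(x)-rA\bar E$ satisfies
$$\dot J=r\delta(x-\theta).$$
If initially $x>\theta$ and $J>0$, then $K_\theta(x)\ge J(0)$ forever. Hence $x$ stays a fixed distance above $\theta$, and the trajectory enters $\mathcal P$.

Conversely, suppose that initially either $x<\theta$ or $K_\theta(x)<ra\bar E$, and first take $\delta=0$. In the former case the state is in $\mathcal N$. In the latter, $J$ is constant and negative, so $\bar E$ is bounded away from zero. Then $\dot u=-ra\,n^{-1}\sum_i(1-y_i)$ stays below a negative constant, and the trajectory enters $\mathcal N$. By continuous dependence, nearby initial states also enter $\mathcal N$ when $\delta>0$ is small.

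Now let $\delta\downarrow0$ and then $\theta\downarrow0$, so that $K_\theta(x)\to X$. Apply Lemma 1(c), Fatou's lemma and the inequality $\log(1+e^{u+rD})\le e^{rD}X$. The iterated lower and upper limits of $V(r)$ lie between $\mathbb P(X>ar\bar E)$ and $\mathbb P(e^{rD}X\ge ar\bar E)$. These probabilities equal
$$\Big(1+\frac{ar}n\Big)^{-n}\quad\text{and}\quad \mathbb E\Big(1+\frac{ar\,e^{-rD}}n\Big)^{-n},\tag{8}$$
where $D$ is exponential with mean $2a/\kappa$.

As $\kappa\to\infty$ the bounds coincide. Thus $(1+ar/n)^{-n}$ can be approximated at any finite set of rates. For $n=1$ this gives equality in Theorem 1(i). As $n\to\infty$ it tends to $e^{-ar}$, giving equality in Theorem 2. Varying $a$ gives every value of $V(r)\in(0,1)$.

To stay within the original model, take $n=1$, $c_I=1-\theta$ and $c_F=1/2-\theta$, so that $\kappa=1/2$. By (8), the limiting values of $1-V(r)$ lie between
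$$\frac{ar}{(1+ar)(1+4ar)}\quad\text{and}\quad\frac{ar}{1+ar}.$$
Letting $a\downarrow0$ gives $O(kr)/O(r)\to1/k$.

### C.2 Sharpness of Theorem 1(ii)

Fix all parameters of the original model except $\lambda$. Since $F$ decreases with $\lambda$, comparison shows that $G_r$ grows as $\lambda\downarrow0$ and is contained in the basin for $\lambda=0$. A trajectory that exceeds $\theta$ when $\lambda=0$ enters $\mathcal P$ for all small $\lambda$, by continuous dependence. Hence $1-V(r)$ tends to the function $U(r)$ of Lemma 5.

If Theorem 1(ii) held for all parameters and rates with a factor $c>k^{-2}$, we would obtain $U(k^j)\ge c^jU(1)$ for every $j$. This contradicts Lemma 5.

### C.3 Proofs of Corollary 1 and Proposition 1

For $n=1$, the system on the face $z=1$ is
$$\dot u=rA(y-\eta),\qquad \dot v=b(x-\theta),\qquad \eta=B/A.\tag{9}$$
Up to labelling, this is the general replicator system of a $2\times2$ game with two strict equilibria. Its basins are known [8, 9], and we recall their derivation.

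The function $S_\theta(x)=\operatorname{sgn}(x-\theta)\sqrt{K_\theta(x)}$ is a diffeomorphism from $(0,1)$ to $\mathbb R$. In the coordinates $\alpha=\sqrt b\,S_\theta(x)$ and $\beta=\sqrt{rA}\,S_\eta(y)$, the vector field is $(\beta,\alpha)$ multiplied by $brA(x-\theta)(y-\eta)/(2\alpha\beta)$. This factor extends to a positive continuous function. The basins of $(1,1)$ and $(0,0)$ are therefore $\{\alpha+\beta>0\}$ and $\{\alpha+\beta<0\}$.

*Proof of Corollary 1.* The two basin volumes sum to one. Appendix A gives the lower bound for (9). Applying it after the reflection $(x,y)\mapsto(1-x,1-y)$ gives the upper bound. Appendix C.1 with $n=1$ and $D=0$, together with its reflection, gives sharpness. ∎

*Proof of Proposition 1.* The density of $u(0)$ is at most $1/4$. By Lemma 1(c), $V(r)$ differs from the area of $G_r^\circ$ by at most $rC/(4\kappa)$. Hence
$$V(r)=1-\int_0^1S_\theta^{-1}\big(-\sqrt{rA/b}\,S_\eta(y)\big)\,dy+O(r).$$
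The derivative of $S_\theta^{-1}$ at zero is $\sqrt{2\theta(1-\theta)}$. Pinsker's inequality $K_\theta(x)\ge2(x-\theta)^2$ gives $|S_\theta^{-1}(t)-\theta|\le|t|/\sqrt2$, and direct integration gives $\int_0^1K_\eta\le1$. Dominated convergence now yields
$$V(r)=1-\theta+\sqrt{\frac{2\theta(1-\theta)Ar}{b}}\int_0^1S_\eta(y)\,dy+o(\sqrt r).$$
Here $\theta=9/10$ and $\eta=15/17$. Using Cauchy–Schwarz on $(\eta,1)$ and Pinsker's inequality on $(0,\eta)$,
$$\int_0^1S_\eta\le\sqrt{1-\eta}-\frac{\eta^2}{\sqrt2}<0.35-0.55<0.\qquad∎$$

## Appendix D. Construction for algorithmic recourse

We prove Theorem 3, with notation local to this appendix. Integrating the users' equations in (1) and (4) gives
$$\dot u=rF(s,t),\qquad \dot s=\sigma(u),\qquad s(0)=0,\tag{10}$$
$$F(s,t)=\sum_la_l\,\sigma\big(L_l+b_l(s-\theta_lt)\big).\tag{11}$$
The $L_l$ are the independent initial log-odds of the groups. A Good group has $a_l=\rho p_l$. A Bad group has $a_l=-\lambda q_l$ and $\theta_l=1-\kappa_l/b_l$.

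Any finite list with $b_l>0$, $\theta_l\in(0,1)$ and nonzero coefficients of both signs can be realised. Indeed, multiplying all $a_l$ and $b_l$ by one constant only rescales time, so we can make the shares sum to one. For a Bad group, choose $c_F\in(0,b_l\theta_l)$ and $c_I=c_F+b_l(1-\theta_l)$. Condition (5) becomes $\sum_la_l>0$.

After shrinking $\varepsilon$ and truncating $\varphi$, it suffices to obtain error $3\varepsilon$ when $2\varepsilon\le\varphi\le1-2\varepsilon$. Define compact sets of initial values and rates, with $r\in[r_1,r_2]$:
$$\mathcal K_+=\{(x_0,r):1-\varphi(r)+\varepsilon\le x_0\le1-\varepsilon\},$$
$$\mathcal K_-=\{(x_0,r):\varepsilon\le x_0\le1-\varphi(r)-\varepsilon\}.$$
We will arrange that, with probability at least $1-\varepsilon$ over the initial users, gaming prevails everywhere on $\mathcal K_+$ and nowhere on $\mathcal K_-$. This implies $V\ge\varphi-3\varepsilon$ and $1-V\ge1-\varphi-3\varepsilon$, as required.

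### D.1 An ideal payoff difference

We first ignore the form (11). Choose a positive continuous function $\Gamma$ on $[0,1]$ such that $\Gamma(\sigma(-r))=\big((1-\varphi(r))/\varphi(r)\big)^2$ for $r\in[r_1,r_2]$. For $0\le j\le d$, take $\beta_j$ proportional to $\binom dj$ and $\alpha_j=\beta_j\Gamma(j/d)$, normalised so that $\sum_j(\alpha_j+\beta_j)=1$. The ratio
$$\frac{\sum_j\alpha_je^{-rj}}{\sum_j\beta_je^{-rj}}$$
is the Bernstein polynomial of $\Gamma$ of degree $d$, evaluated at $\sigma(-r)$. It converges uniformly to $\Gamma(\sigma(-r))$. For large $d$, therefore,
$$e^{u_0}\sum_j\beta_je^{-rj}-e^{-u_0}\sum_j\alpha_je^{-rj}\tag{12}$$
is positive on $\mathcal K_+$ and negative on $\mathcal K_-$, where $x_0=\sigma(u_0)$.

Put $s_*=\sum_j\alpha_j$. Let $\Psi_\ell$ be a step function on $[0,1]$ that takes the value $\ell+j$ on an interval of length $\alpha_j$, and $-\ell-j$ on an interval of length $\beta_j$. As $\ell\to\infty$,
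$$e^{r\ell}\Big(\int_0^1\sigma(u_0+r\Psi_\ell)\,dt-s_*\Big)$$
converges to (12), uniformly on $\mathcal K_\pm$. Fix a large $\ell$ and approximate $\Psi_\ell$ in $L^1$ by a smooth $\Psi$ with compact support in $(0,1)$. There is then $\gamma\in(0,1)$ such that
$$\pm\Big(\int_0^1\sigma(u_0+r\Psi)\,dt-s_*\Big)\ge\gamma\qquad\text{on }\mathcal K_\pm.$$

Let $\chi(\zeta)=\max(-1,\min(1,2\zeta/\gamma))$, and define
$$F_0(s,t)=\Psi'(t)+M\min\big(1,(t-1)_+\big)\,\chi(s-s_*t).$$
This function is bounded, Lipschitz and nondecreasing in $s$. Consider (10) with $F=F_0$, starting from $\mathcal K_\pm$. At time $1$ we have $u=u_0$ and $\pm(s-s_*)\ge\gamma$. On $[1,1+\gamma/2]$ the last factor equals $\pm1$, so $u$ changes by $\pm rM\gamma^2/8$. Choose $M$ so large that $\pm(x-s_*)>0$ at the end of this interval. From then on, $\pm(s-s_*t)$ and $\pm u$ both increase. Thus $x\to1$ uniformly on $\mathcal K_+$, and $x\to0$ uniformly on $\mathcal K_-$.

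We can therefore choose $h\in(0,1/10)$ and then $T>1$ such that these ideal trajectories satisfy:

- on $\mathcal K_+$, $x>5h$ at all times, and $x(T),\ s(T)/T>1-h$;
- on $\mathcal K_-$, $x<1-5h$ at all times, and $x(T),\ s(T)/T<h$.

By Gronwall's inequality, there is $\delta>0$ such that adding a continuous function $e(t)$ with $\int_0^T|e|\le\delta$ to $F_0$ changes $x$ by less than $h$ on $[0,T]$, uniformly on $\mathcal K_\pm$.

### D.2 Approximation by groups of users

The mean response of a group with uniform initial frequency is
$$\Lambda(\zeta)=\mathbb E\,\sigma(L+\zeta)=\int_0^1\frac{ye^\zeta\,dy}{1-y+ye^\zeta}=\frac d{d\zeta}\,\frac{\zeta}{1-e^{-\zeta}}.$$
Near zero it equals $\frac12+\sum_{j\ge1}\mathsf B_{2j}\zeta^{2j-1}/(2j-1)!$. The Bernoulli numbers $\mathsf B_{2j}$ are all nonzero.

**Lemma 6.** *The functions $\Lambda(b(s-\theta t))$, with $b>0$ and $\theta\in(1/3,2/3)$, span a dense subspace of the continuous functions on $\Delta=\{0\le s\le t\le T\}$.*

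*Proof.* As in [12], it suffices to show that a finite signed measure $\nu$ annihilating these functions is zero. Expanding in $b$ shows that $\nu$ annihilates $1$ and all odd powers of $s-\theta t$. Varying $\theta$ shows that it annihilates every monomial of odd total degree.

The measure $t\nu$ therefore annihilates every monomial of even total degree. These span an algebra that contains the constants and separates the points of $\Delta$. By Stone–Weierstrass, $t\nu=0$. Hence $\nu$ is supported at the origin, and it vanishes because it annihilates $1$. ∎

Choose a finite sum $H=\sum_la_l\Lambda(b_l(s-\theta_lt))$, with $\theta_l\in(1/3,2/3)$, such that $|H-F_0|\le\delta/(3T)$ on $\Delta$.

### D.3 Making the outcome permanent

The approximation says nothing about times after $T$, so we add three terms. Put
$$S=\sum_l|a_l|,\qquad J=\sum_l\frac{2|a_l|}{b_lh},\qquad W=S+J+3.$$
For a large $\beta$, to be chosen below, the additional terms are
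$$4W\Lambda\big(\beta(s-(1-3h)t)\big)+W\Lambda\big(\beta(s-3ht)\big)-2W\Lambda\big((s-t/2)/\beta\big).\tag{13}$$
Realise each term of $H$ and of (13) by $N$ groups of equal size. This replaces each occurrence of $\Lambda$ by an empirical mean $\Lambda_N(\zeta)=N^{-1}\sum_{i=1}^N\sigma(L_i+\zeta)$, and gives a function $F$ of the form (11). Its coefficients have both signs and sum to at least $3W-S>0$, so (5) holds.

Choose $N$, depending on $\beta$, so that with probability at least $1-\varepsilon$ all the empirical means satisfy
$$\sup_\zeta|\Lambda_N-\Lambda|\le1/\beta,\qquad \int_{-\infty}^0\Lambda_N\le2.\tag{14}$$
Both follow from the law of large numbers. The convergence is uniform because the functions are monotone with limits $0$ and $1$, and $\Lambda$ is continuous. The integral has mean $\mathbb E\log(1+e^L)=1$.

Work on the event (14), and let $R$ be the empirical version of (13). Then $|R|\le5W$ and $|F-H-R|\le S/\beta$. For each $t_0>0$, the following hold as $\beta\to\infty$, uniformly on the event and for $t\in[t_0,T+1]$, $0\le s\le t$:

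- $R\ge-o(1)$ when $s\ge4ht$;
- $R\le o(1)$ when $s\le(1-4h)t$;
- $R\le-W+o(1)$ when $s\le2ht$.

Also, $R\ge2W-o(1)$ uniformly for all $t\ge T$ and $s\ge(1-2h)t$.

Take $t_0$ small and then $\beta>10W/h$ large. We obtain a continuous $e\ge0$ with $\int_0^Te\le\delta$ such that, for $0\le s\le t$,
$$\begin{aligned}
F&\ge F_0-e(t)&&\text{if }t\le T,\ s\ge4ht,\\
F&\le F_0+e(t)&&\text{if }t\le T,\ s\le(1-4h)t,\\
F&\ge1&&\text{if }t\ge T,\ s\ge(1-2h)t,\\
F&\le-J-2&&\text{if }T\le t\le T+1,\ s\le2ht.
\end{aligned}\tag{15}$$

*Trajectories from $\mathcal K_+$.* As long as $x\ge4h$ and $t\le T$, the true trajectory is a supersolution of the cooperative system (10) with payoff difference $F_0-e$. The solution of that system stays above $4h$, so the comparison lasts until $T$. It gives $x(T),\ s(T)/T>1-2h$. The third line of (15) preserves these inequalities and forces $u\to\infty$. Gaming prevails.

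*Trajectories from $\mathcal K_-$.* The symmetric comparison gives $x(T),\ s(T)/T<2h$. By the fourth line of (15),
$$u(T+1)<\sigma^{-1}(2h)-r(J+2).$$
Afterwards, as long as $x\le2h$, we have $s\le2ht$. Every positive term of $F$ has threshold $\theta\ge3h$, so its argument satisfies $s-\theta t\le-ht$. By (14), these terms can increase $u$ by at most
$$r\Big(J+\frac{10W}{\beta h}\Big)<r(J+1)$$
in total. Hence $x$ never returns to $2h$, and gaming does not prevail. This proves Theorem 3. ∎
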